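# Sparse coding on cyclic intervals can require exponential precision

Claude

*Autonomous unpublished manuscript*

***Abstract*—Garfinkle and Hillar showed that an $m$-column dictionary satisfying the spark condition is stably determined by sufficiently diverse $k$-sparse codes supported on the intervals of a cyclic order. We determine what this choice of supports costs in the worst case. For sufficiently large $k\le m^{1/5}$, we construct a dictionary whose restricted condition number is bounded in terms of $k$ alone, and a smaller dictionary that imitates it. The imitation is accurate to $m^{-\Omega(k)}$ on every interval-supported code with entries in $[-1,1]$, and exact on fixed-point codes with up to $ck\log m$ bits per entry. The stability constant is therefore $m^{\Omega(k)}$ for any number and choice of such codes, while $m^{O(k)}$ is attainable. For all $2\le k<m/2$, we show that the number of bits needed to identify every spark dictionary from cyclic intervals is $\min(k,m/k)$, up to factors polylogarithmic in $m$. If the competing dictionary must also satisfy the spark condition, then logarithmically many bits suffice.**

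***Index Terms*—Dictionary learning, sparse coding, identifiability, stability, quantization, lower bounds, combinatorial matrix theory**

## I. Introduction

A dictionary learned from data can be interpreted only if no substantially different dictionary explains the data equally well. Uniqueness theorems give this guarantee when the sparse codes are generic enough, which they treat as an exact condition on real numbers. In this note, we ask how many digits of those numbers the guarantee depends on.

Throughout, $2\le k<m/2$ and logarithms are binary. The *intervals* are the sets $S_i=\{i,\ldots,i+k-1\}\subset\mathbb Z_m$. A matrix satisfies the *spark condition* if any $2k$ or fewer of its columns are linearly independent. For $A\in\mathbb R^{n\times m}$, let $L_s(A)$ be the minimum of $|A\mathbf x|_2$ over $s$-sparse unit vectors, and define the restricted condition number
$$\kappa(A):=\max_j|A_j|_2\,/\,L_{2k}(A).$$
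The letters $P$ and $D$ always denote a permutation matrix and an invertible diagonal matrix.

**Definition 1.** *A matrix $B$ **fits** a set of vectors within $\varepsilon$ if each of them is within Euclidean distance $\varepsilon$ of $B\mathbf x$ for some $k$-sparse $\mathbf x$. A set of codes $\mathcal X\subset\mathbb R^m$ **identifies** $A$ if every $B\in\mathbb R^{n\times m}$ that fits $A\mathcal X$ exactly satisfies $A=BPD$ for some $P,D$. A number $C>0$ is a **stability constant** for $(A,\mathcal X)$ if, whenever $B\in\mathbb R^{n\times m}$ fits $A\mathcal X$ within $\varepsilon<L_2(A)/(\sqrt2\,C)$, there are $P,D$ with*
$$|A_j-(BPD)_j|_2\le C\varepsilon\quad\text{for all }j.\tag{1}$$

Garfinkle and Hillar [1, Theorem 1] (see also [2]) prove that a stability constant exists if $A$ satisfies the spark condition and $\mathcal X$ has $(k-1)\binom mk+1$ codes in general linear position on each interval. They need only $m$ supports, where [3], [4] use all $\binom mk$, and they assume nothing about $B$ except its size. They also ask for the best possible dependence of the recovery error on the noise.

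**Question 1.** *If $A$ is well conditioned, can sufficiently many bounded codes on the intervals give a moderate stability constant?*

The same issue arises without noise, once the codes have finite precision.

**Definition 2.** *For an integer $b\ge1$, the set $\mathcal X_b$ of **$b$-bit codes** consists of all vectors whose support is an interval and whose nonzero entries lie in $2^{-b}\{1,\ldots,2^b\}$. Let $\beta(m,k)$ be the least $b$ for which $\mathcal X_b$ identifies every $m$-column matrix satisfying the spark condition.*

**Question 2.** *How large is $\beta(m,k)$?*

Our main result answers Question 1 in the negative.

**Theorem 1.** *For every $\eta\in(0,1]$ there are $c,K,k_0>0$ such that the following holds whenever $k_0\le k\le m^{\eta/5}$. There are an integer matrix $A$ with $m$ columns, satisfying the spark condition with $\kappa(A)\le k^{K\log k}$, and a matrix $B$ with at most $m^\eta/2$ columns, such that:*

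*(a) $B$ fits $A\mathcal X_b$ exactly for every $b\le ck\log m$;*

*(b) $B$ fits $A\mathbf a$ within $m^{-ck}L_2(A)/2$ for every $\mathbf a\in[-1,1]^m$ supported in an interval.*

*In particular, for any set $\mathcal X$ of codes as in (b), finite or infinite, every stability constant for $(A,\mathcal X)$ exceeds $m^{ck}$.*

The next theorem shows that the exponents in Theorem 1 have the right order. It also shows that the required precision falls again for large $k$. Put $\mu:=\min(k,m/k)$.

**Theorem 2.** *Let $A\in\mathbb R^{n\times m}$ satisfy the spark condition.*

*(a) If $2^b\ge2\binom mk$, then $12k\,\kappa(A)^2\binom mk$ is a stability constant for $(A,\mathcal X_b)$.*

*(b) If $b\ge75\mu\log m$, then $\mathcal X_b$ identifies $A$.*

A second construction nearly matches part (b). For this one we claim no bound on $\kappa(A)$.

**Theorem 3.** *There are absolute constants $c,K>0$ such that, if $\mu\ge K\log^3m$, then there are an $m$-column matrix $A$ satisfying the spark condition and a matrix $B$ with at most $m/2$ columns that fits $A\mathcal X_b$ exactly for every $b\le c\mu/\log^2m$.*

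Padding these competitors with zero columns, and using $\beta\ge1$ when $\mu<K\log^3m$, we obtain the following answer to Question 2.

**Corollary 1.** *For all $2\le k<m/2$, we have $\Omega(\mu/\log^3m)\le\beta(m,k)\le O(\mu\log m)$. Hence, for fixed $0<\alpha<1$,*
$$\beta(m,\lfloor m^\alpha\rfloor)=m^{\min(\alpha,1-\alpha)+o(1)}.$$
*For sufficiently large $k\le m^{1/5}$, we have $\beta(m,k)=\Theta(k\log m)$.*

Theorem 2(a) is a quantitative form of the pigeonhole argument in [1], [4]. The new ingredients are the two constructions and the entropy argument behind Theorem 2(b). Earlier negative results include the example for $k=1$ in [1, Remark 5], sample-size bounds for complete dictionaries [5], and minimax bounds under random noise [6]. We know of no published lower bound exponential in $k$ for the stability constant of a well-conditioned dictionary, or for the alphabet size $2^\beta$. Peng, Kleinberg, and Garg [7] obtain recovery guarantees with constants independent of dictionary size by requiring the learned dictionary to be well conditioned too. Theorem 1 shows that conditioning of $A$ alone cannot make the stability constant independent of $m$.

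That extra columns can sparsify quantized vectors is known from work on low-access computation [8], [9] and on covering lattice points by subspaces [10]. Our difficulty is that $B$ is allowed no extra columns. We make room by choosing $A$ so that distant intervals reuse the same coordinates, without violating the spark condition.

Section II states our tools. We prove Theorems 1 and 3 in Section III and Theorem 2 in Section IV. Sections V and VI treat competitors of unknown size and random codes. A discussion follows, and Appendix A contains the proofs of Lemmas 1 and 2.

## II. Preliminaries

We write $M_T$ for the submatrix of $M$ with columns indexed by $T$, and $\langle M_T\rangle$ for its column span. The spark condition on $M$ implies $\langle M_T\rangle\cap\langle M_{T'}\rangle=\langle M_{T\cap T'}\rangle$ when $|T|,|T'|\le k$. The *runs* of a proper subset of $\mathbb Z_m$ are its maximal arcs of consecutive elements.

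Let $\nabla$ be the difference operator on $\mathbb R^{\mathbb Z_m}$ given by $\nabla\mathbf e_j=\mathbf e_j-\mathbf e_{j+1}$. Given a positive integer $\theta$, we always set
$$r:=4\theta,\qquad\Lambda:=2k(r+1).$$

**Definition 3.** *A **labelling** is a map $\sigma:\mathbb Z_m\to\{0,1,\ldots,p\}$. Positions labelled $0$ are **blank**. The **defect** of $U\subseteq\mathbb Z_m$ is $\operatorname{def}(U):=|U|-|\sigma(U)\setminus\{0\}|$. The labelling is **$(\theta,R)$-scattered** if $\Lambda<m$ and*
$$\operatorname{def}(U)\le R/4+\theta s$$
*for every $s$ and every $U$ with $s$ runs and at most $\Lambda$ elements.*

Let $H$ be the $p\times m$ matrix whose column $t$ is $\mathbf e_{\sigma(t)}$, where $\mathbf e_0:=\mathbf 0$ in $\mathbb R^p$.

**Lemma 1 (Main Lemma).** *Let $\sigma$ be $(\theta,R)$-scattered, where $0\le R\le m$, and let $V$ be an $R\times m$ matrix in which any $R$ columns are independent. Then*
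$$A=\begin{pmatrix}H\\V\end{pmatrix}\nabla^r\tag{2}$$
*satisfies the spark condition. If $R=0$, so that $V$ is absent, then $L_{2k}(A)\ge(2\Lambda)^{-(r+1)(1+\log\Lambda)}$.*

We find scattered labellings at random. Fix the blanks and label the other positions independently and uniformly from $[p]=\{1,\ldots,p\}$. The defect of $U$ is its number of blanks plus its number of *repeats*, meaning nonblank positions whose label has already occurred in a fixed ordering of $U$. For $|U|\le\Lambda$,
$$\Pr[U\text{ has at least }t\text{ repeats}]\le\binom\Lambda t\Big(\frac\Lambda p\Big)^t\le\Big(\frac{e\Lambda^2}{tp}\Big)^t.\tag{3}$$
At most $m^{2s}$ sets have $s$ runs. So if each such set fails with probability at most $m^{-3s}$, the total failure probability is at most $1/(m-1)$.

The upper bounds use the following version of [1, Lemma 1], with an explicit constant.

**Lemma 2.** *Let $A,B\in\mathbb R^{n\times m}$, with $A$ satisfying the spark condition. Suppose that for each $i$ there is a set $T_i$ of size at most $k$ such that $\operatorname{dist}(A_j,\langle B_{T_i}\rangle)\le\varepsilon$ for all $j\in S_i$. If $\delta:=3k\kappa(A)^2\varepsilon<L_2(A)/\sqrt2$, then there are $P,D$ with $|A_j-(BPD)_j|_2\le\delta$ for all $j$.*

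Finally, Theorem 3 needs a fact about random subset sums. The proof uses a Fourier integral familiar from random number partitioning [11].

**Lemma 3.** *Let $Y,\ell$ be positive integers, and let $\mathbf z\in\mathbb Z^\ell$ and $\tau\in\mathbb Z$ satisfy $|\mathbf z|_\infty,|\tau|\le Y$. Draw $\boldsymbol\xi$ uniformly from $[6Y]^\ell$. Except with probability at most $24Y\ell(3/4)^\ell$, some $\mathbf c\in\{0,\pm1\}^\ell$ satisfies $\mathbf c\cdot(\mathbf z+\boldsymbol\xi)=\tau$.*

*Proof.* Put $\mathbf w=\mathbf z+\boldsymbol\xi$ and $G(\omega)=\prod_t\cos^2(\pi\omega w_t)$. If $\mathbf c$ is the difference of two independent uniform vectors in $\{0,1\}^\ell$, then
$$\Pr_{\mathbf c}[\mathbf c\cdot\mathbf w=\tau]=\int_{-1/2}^{1/2}G(\omega)\cos(2\pi\omega\tau)\,d\omega.\tag{4}$$
Let $I=\int_{-1/2}^{1/2}G$, and let $I'$ be the part of this integral with $|\omega|>1/(6Y)$. On the remaining part the cosine in (4) is at least $1/2$, so (4) is at least $(I-3I')/2$.

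The number $I$ is the collision probability of a random subset sum of $\mathbf w$. That sum takes at most $|\mathbf w|_1+1\le8Y\ell$ values, so $I\ge1/(8Y\ell)$. For $1/(6Y)<|\omega|\le1/2$, summing a geometric series gives
$$|\mathbb E\,e^{2\pi i\omega w_t}|\le\frac1{12Y|\omega|}\le\frac12.$$
Thus $\mathbb E\cos^2(\pi\omega w_t)\le3/4$, and $\mathbb EI'\le(3/4)^\ell$ by independence. If no solution exists, then $I'\ge1/(24Y\ell)$. Apply Markov's inequality. □

## III. Deterministic Non-Identifiability

In the first construction, a signal supported on an interval occupies at most $k+r$ coordinates, with $r$ constant. The competitor saves $r$ of them using small integer relations among the entries.

*Proof of Theorem 1.* Set
$$\theta=\lceil75/\eta\rceil,\qquad p=\lfloor m^{9\eta/20}\rfloor,\qquad h=\lfloor m^{\eta/25}\rfloor.$$
Taking $k_0$ large makes $m$ large. Since $\Lambda^2=O_\eta(m^{2\eta/5})$, we may therefore assume that $e\Lambda^2/p\le m^{-\eta/25}$.

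Use no blanks. By (3), a set with $s$ runs and at most $\Lambda$ elements has $\theta s$ or more repeats with probability at most $m^{-3s}$. Hence a $(\theta,0)$-scattered labelling exists. Let $A=H\nabla^r$. Its columns have $\ell_1$-norm at most $2^r$, so Lemma 1 gives the spark condition and the bound on $\kappa(A)$.

Let the columns of $B$ be all the vectors
$$\mathbf e_u-(i/j)\,\mathbf e_v\in\mathbb R^p,\qquad u\ne v,\quad i,j\in\mathbb Z,\quad 1\le j\le h,\quad|i|\le j.$$
These include the standard basis. Their number is at most $3p^2h^2\le3m^{0.98\eta}\le m^\eta/2$.

Put $\ell=\lfloor k/r\rfloor+1\ge2$. We claim that an integer vector $\mathbf y$ supported in a set $W$ of $\ell$ coordinates, with $|\mathbf y|_1\le h^{\ell-1}$, is a combination of $\ell-1$ columns of $B$. This follows from the pigeonhole argument of Siegel's lemma. The inner products of $\mathbf y$ with the $(h+1)^\ell$ vectors in $\{0,\ldots,h\}^W$ take at most $h^\ell+1$ values. Two of them agree, so some nonzero integer vector $\mathbf c\in[-h,h]^W$ has $\mathbf c\cdot\mathbf y=0$. Choosing $v$ with $|c_v|$ maximal, we get
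$$\mathbf y=\sum_{u\in W\setminus\{v\}}y_u\Big(\mathbf e_u-\frac{c_u}{c_v}\mathbf e_v\Big),\tag{5}$$
which proves the claim.

Let $b_0=\lfloor\log(h^{\ell-1}/(2^rk))\rfloor$. For $k_0$ large, we have $b_0\ge2ck\log m$ with $c=c(\eta)>0$. Let $\mathbf a$ be an integer vector supported in an interval, with $|\mathbf a|_\infty\le2^{b_0}$. Then $|A\mathbf a|_1\le h^{\ell-1}$, and $A\mathbf a$ is supported in a set of $k+r$ coordinates. This set contains $r$ disjoint groups of size $\ell$. Using (5) on each group and standard basis vectors on the other coordinates expresses $A\mathbf a$ with at most $k$ columns of $B$. Rescaling proves (a).

For (b), round each entry of $\mathbf a$ toward zero to a multiple of $2^{-b_0}$. The resulting signal is fitted exactly, and it differs from $A\mathbf a$ by at most $2^rk\,m^{-2ck}$. Since $L_2(A)\ge L_{2k}(A)\ge k^{-O_\eta(\log k)}$, this is at most $m^{-ck}L_2(A)/2$ when $k_0$ is large.

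Finally, pad $B$ with zeros to $m$ columns. If some $C\le m^{ck}$ were a stability constant, then (b) and (1) would put a column of $A$ within $L_2(A)/2$ of zero. But every column has norm at least $L_2(A)$. □

**Remark 1.** The competitor does not use large cancelling coefficients. Its columns have norms in $[1,\sqrt2]$, and its coefficients in (5) are entries of the signal.

**Remark 2.** Allowing supports made of a bounded number of arcs does not help. If a $k$-sparse code has at most $s\le k/k_0$ runs in its support, then its signal occupies at most $k+sr$ coordinates. Using $sr$ groups, the same $B$ fits all such signals with $\Omega_\eta((k/s)\log m)$ bits per coefficient.

For larger $k$ we cannot afford a column for every pair of coordinates. We instead use blanks to leave at most $k-1$ nonzero coordinates in the upper part of (2), and we produce the lower part by subset sums. Lemma 3 succeeds only after a random shift. Following Lautemann [12], we store enough shifts that every code has one that works.

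*Proof of Theorem 3.* Set $\theta=\lceil3\log m\rceil+1$ and
$$R_1=\lceil48e\Lambda^2/m\rceil,\qquad R=4R_1+32(r+1)^2,\qquad\ell=\lfloor k/(16R)\rfloor.$$
Then $R=O((1+k^2/m)\log^2m)$, and so $\ell=\Omega(\mu/\log^2m)$. By taking $K$ large we may assume that $m$ is large, that $\Lambda<m$, and that $\ell$ exceeds any fixed multiple of $\log m$. In particular $R\le k/16<m/24$, so we can choose a multiple $p$ of $R$ in $[m/24,m/12]$.

*The dictionary.* Let $g=\lfloor k/(2r+2)\rfloor\ge4$. Place blanks around $\mathbb Z_m$ with successive distances between $g$ and $2g$. Every interval then has at least $r+1$ blanks. A set with $s$ runs and at most $\Lambda$ elements has at most $s+\Lambda/g\le s+8(r+1)^2$ blanks.

Label the other positions at random. By (3), such a set has $R_1+(\theta-1)s$ or more repeats with probability at most $2^{-(\theta-1)s}\le m^{-3s}$. The labelling is therefore $(\theta,R)$-scattered with probability at least $1-1/(m-1)$.

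Partition $\mathbb Z_m$ into arcs, called *blocks*, with lengths between $k/4$ and $k/2$. Each interval contains a whole block, and each block has at least $k/8$ nonblank positions. Give the label $u$ the *colour* $\chi(u)\in[R]$ congruent to $u$ modulo $R$. By the Chernoff bound, a given block has fewer than $\ell$ positions of a given colour with probability at most $e^{-\ell/4}$. There are at most $m^2$ pairs of a block and a colour. We can thus fix a scattered labelling and designate $\ell$ positions of every colour in every block.

Let $V_{jt}$, for $j\in[R]$ and $t\in[m]$, be the least nonnegative residue of $t^{j-1}$ modulo a prime in $(m,2m]$. Any $R$ columns of $V$ are independent, since their determinant is nonzero modulo that prime. Define $A$ by (2). By Lemma 1, it satisfies the spark condition.

*The shifts.* Put $b=\lfloor\ell/200\rfloor$, $q=2^b$, and $Y=2^{r+1}mkq$. For each block $W$, draw $\lfloor k/16\rfloor$ independent uniform vectors $\boldsymbol\xi\in[6Y]^W$, extended by zero to $\mathbb Z_m$.

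Consider $\mathbf a\in q\mathcal X_b$ with support $S$, and choose a block $W\subseteq S$. The entries of $\mathbf z=\nabla^r\mathbf a$ and $\boldsymbol\tau=V\mathbf z$ are integers of absolute value at most $Y$. Say that a shift $\boldsymbol\xi$ of $W$ *serves* $\mathbf a$ if there are $c_t\in\{0,\pm1\}$, vanishing outside the designated positions of $W$, such that
$$\sum_{t\text{ of colour }j}c_t(z_t+\xi_t)=\tau_j\quad\text{for all }j\in[R].\tag{6}$$
These equations involve disjoint sets of unknowns. By Lemma 3, one shift fails with probability at most
$$24RY\ell(3/4)^\ell\le m^{O(1)}2^{\ell/200}(3/4)^\ell\le2^{-\ell/3}.$$
There are $mq^k$ codes and at least $k/32$ shifts per block. The probability that some code is not served is thus at most $m\,2^{k\ell/200-k\ell/96}<1$. Fix shifts that serve every code.

*The competitor.* Let $\mathbf f_1,\ldots,\mathbf f_R$ be the standard basis of $\mathbb R^R$. The columns of $B$ are the vectors $(\mathbf e_u,\mathbf 0)$ and $(\mathbf e_u,\pm\mathbf f_{\chi(u)})$ for $u\in[p]$, and the vectors $(H\boldsymbol\xi,\mathbf 0)$ for all shifts. Their number is at most $3p+(4m/k)(k/16)\le m/2$.

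Given $\mathbf a$ as above, let $N$ be the set of nonblank positions in $S+\{0,\ldots,r\}$. Then $|N|\le(k+r)-(r+1)=k-1$. If $\boldsymbol\xi$ serves $\mathbf a$, then (6) gives
$$A\mathbf a=(H\mathbf z,\boldsymbol\tau)=\sum_{t\in N}(z_t+\xi_t)\big(\mathbf e_{\sigma(t)},\,c_t\mathbf f_{\chi(\sigma(t))}\big)-(H\boldsymbol\xi,\mathbf 0).$$
This uses at most $k$ columns of $B$. The theorem follows because $b=\Omega(\mu/\log^2m)$ and the sets $\mathcal X_b$ are nested. □

## IV. Deterministic Identifiability

*Proof of Theorem 2(a).* Put $q=2^b$ and $Q=\binom mk$, and suppose that $B$ fits $A\mathcal X_b$ within $\varepsilon$. For each interval $S_i$, some set $T_i$ of $k$ columns fits at least $q^k/Q$ of the signals from $S_i$.

Fix $j\in S_i$. Some line parallel to $\mathbf e_j$ contains at least $q/Q\ge2$ of the corresponding codes. Two of them differ by $t\mathbf e_j$ with $t\ge1/Q-1/q\ge1/(2Q)$. Hence $\operatorname{dist}(A_j,\langle B_{T_i}\rangle)\le4Q\varepsilon$. Apply Lemma 2. □

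This argument lets $B$ use all $\binom mk$ supports on every interval. When $k$ is large, however, $B$ must spend nearly all of its columns just to cover the circle once, which leaves it few choices. We prove Theorem 2(b) in the following stronger form.

**Lemma 4.** *Let $A,B\in\mathbb R^{n\times m}$, with $A$ satisfying the spark condition, and let $b\ge75\mu\log m$. If $B$ fits exactly the signals of at least half of the $b$-bit codes on each interval, then $A=BPD$ for some $P,D$.*

*Proof.* Call $i$ *good* if $\langle A_{S_i}\rangle$ is the span of $k$ columns of $B$. By Lemma 2 with $\varepsilon=0$, it suffices to show that every $i$ is good.

We define a random set $T_i$ of at most $k$ independent columns of $B$. If $i$ is good, let $T_i$ be a fixed set spanning $\langle A_{S_i}\rangle$. Otherwise, draw $\mathbf a$ uniformly from the fitted codes on $S_i$, and choose $T_i$ as a function of $\mathbf a$ so that $A\mathbf a\in\langle B_{T_i}\rangle$. Put
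$$F_i=k-\dim\big(\langle A_{S_i}\rangle\cap\langle B_{T_i}\rangle\big),\qquad d_i=\mathbb EF_i.$$
Then $|T_i|\ge k-F_i$. Also, $d_i=0$ if $i$ is good, and $d_i\ge1$ otherwise.

A $t$-dimensional subspace contains at most $2^{bt}$ of the codes on $S_i$, because it projects injectively onto some $t$ coordinates. Write $\operatorname{Ent}$ for Shannon entropy. If $i$ is not good, then
$$kb-1\le\operatorname{Ent}(\mathbf a)\le\operatorname{Ent}(T_i)+(k-d_i)b.$$
So for every $i$ we have
$$d_i(b-1)\le\operatorname{Ent}(T_i).\tag{7}$$
Since $\operatorname{Ent}(T_i)\le k\log(m+1)$, this settles the case $\mu=k$.

Now let $\mu=m/k$. Let $T_i'$ be an independent copy of $T_i$, and set
$$p_{iv}=\Pr[v\in T_i],\qquad\nu_i=\mathbb E|T_i'\setminus T_i|=\sum_vp_{iv}(1-p_{iv}).$$
For $0<\lambda\le1$, Gibbs' inequality bounds the entropy of a bit with mean $x$ by $x\log(1/\lambda)+\log(1+\lambda)$. Apply this with $x=\min(p_{iv},1-p_{iv})\le2p_{iv}(1-p_{iv})$. Summing over the $m$ columns of $B$ gives
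$$\operatorname{Ent}(T_i)\le2\nu_i\log(1/\lambda)+m\lambda\log e.\tag{8}$$

It remains to bound the $\nu_i$. The space $\langle A_{S_i}\rangle\cap\langle B_{T_i}\rangle$ has codimension at most $F_i$ in $\langle B_{T_i}\rangle$. The spark condition on $A$ therefore gives
$$|T_s\cap T_t|\le\dim\big(\langle B_{T_s}\rangle\cap\langle B_{T_t}\rangle\big)\le|S_s\cap S_t|+F_s+F_t.\tag{9}$$
The corresponding inequality holds when either set is replaced by its copy.

Let $M=\lceil m/k\rceil\ge3$. Fix $i$, and put $\mathcal I=\{i,i+k,\ldots,i+(M-1)k\}$ and $\Delta=\sum_{t\in\mathcal I}d_t$. The intervals indexed by $\mathcal I$ are disjoint, except that the first and last share $Mk-m$ elements. By Bonferroni's inequality and (9),
$$\mathbb E\Big|\bigcup_{t\in\mathcal I}T_t\Big|\ge(Mk-\Delta)-(Mk-m)-(M-1)\Delta=m-M\Delta.$$
So the set $U$ of columns outside this union has expected size at most $M\Delta$.

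Let $\mathcal I^\circ$ be $\mathcal I$ without its first and last elements. Each element of $T_t'\setminus T_t$ lies in $U$ or in some $T_s$ with $s\in\mathcal I\setminus\{t\}$. Using Bonferroni's inequality again for the sets $T_t'\cap U$, we get
$$\sum_{t\in\mathcal I^\circ}|T_t'\setminus T_t|\le|U|+\sum_{\substack{\{s,t\}\subseteq\mathcal I^\circ\\ s\ne t}}|T_s'\cap T_t'|+\sum_{t\in\mathcal I^\circ}\ \sum_{s\in\mathcal I\setminus\{t\}}|T_t'\cap T_s|.$$
Every pair on the right indexes disjoint intervals. Taking expectations and using (9) yields $\sum_{t\in\mathcal I^\circ}\nu_t\le4M\Delta$. Summing over $i$ and writing $d=\sum_id_i$, we obtain
$$\sum_i\nu_i\le\frac{4M^2}{M-2}\,d\le12Md.$$

Now sum (7) and (8) over $i$, with $\lambda=m^{-2}$. This gives $d(b-1)\le48Md\log m+\log e$. If some $i$ is not good, then $d\ge1$. Since $M\le3m/(2k)$, it follows that $b\le72(m/k)\log m+3$, contrary to hypothesis. □

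## V. Unknown Representation Dimension

Garfinkle and Hillar also allow $B$ to have $m'\ge m$ columns, provided that it satisfies the spark condition [1, Theorem 2]. For exact fits, this extra hypothesis removes the need for an exponential alphabet. The reason is that the supports used by $B$ on one interval can then vary very little. A related observation, for well-conditioned competitors and continuous coefficients, is used in [7].

**Theorem 4.** *Let $A\in\mathbb R^{n\times m}$ and $B\in\mathbb R^{n\times m'}$ both satisfy the spark condition. If $b\ge4\log m'+3$ and $B$ fits $A\mathcal X_b$ exactly, then every column of $A$ is a multiple of a column of $B$.*

*Proof.* Keep the notation of Lemma 4. Inequality (7) still holds, and so does (8) with $m'$ in place of $m$. The columns indexed by $T_i\cup T_i'$ are now independent, so
$$|T_i\cup T_i'|=\dim\big(\langle B_{T_i}\rangle+\langle B_{T_i'}\rangle\big)\le k+(|T_i|-k+F_i)+(|T_i'|-k+F_i').$$
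Thus $|T_i'\setminus T_i|\le F_i+F_i'$, and $\nu_i\le2d_i$. Taking $\lambda=1/m'$ gives $d_i(b-1)\le4d_i\log m'+\log e$, which rules out $d_i\ge1$. So every $i$ is good.

Since $S_{j-k+1}\cap S_j=\{j\}$, the two spark conditions show that the line $\langle A_j\rangle$ is spanned by the columns of $B$ indexed by $T_{j-k+1}\cap T_j$. □

## VI. Probabilistic Identifiability

By [1, Theorem 3], enough interval-supported codes with independent uniform entries in $[0,1]$ identify $A$ with probability one. Suppose that these entries are rounded up to $b\le ck\log m$ bits before the signals are formed. For the dictionary of Theorem 1, the probability of identification is then zero at every sample size. There is no conflict with [1], since rounding need not preserve general linear position. At the precision of Theorem 2(b), on the other hand, polynomially many samples suffice.

**Theorem 5.** *There is an absolute integer constant $K$ such that the following holds for $b\ge75\mu\log m$. Draw $Km^2kb$ independent uniform $b$-bit codes on each interval. With probability at least $1-2^{-m}$, they identify every $m$-column matrix satisfying the spark condition.*

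*Proof.* We use the theorem of [13] that $s$ polynomials of degree at most $d$ in $w$ variables have at most $\binom{sd+w}{w}\le(sd+1)^w$ patterns of vanishing.

Fix an interval $S$. The matrix $B$ fits $A\mathbf a$ exactly if and only if, for some $T$ of size at most $k$, the Gram determinant of $B_T$ is nonzero and that of $(B_T,A\mathbf a)$ is zero. As $\mathbf a$ ranges over the $b$-bit codes on $S$, these determinants form at most $(2^{bk}+1)(m+1)^k$ polynomials. They have degree at most $k+1$ in the at most $4m^2$ entries of the Gram matrix of $(A_S,B)$.

Consequently, over all $n$, $A$, and $B$, there are only $2^{O(m^2kb)}$ possible sets of fitted codes on $S$. A set containing fewer than half of the codes contains all the samples on $S$ with probability at most $2^{-Km^2kb}$. Take a union bound over these sets and the $m$ intervals, and apply Lemma 4. □

## VII. Discussion

On cyclic intervals, the binomial coefficient in [1] can be removed from the sample size. In the range of Theorem 1, however, a fixed power of it must remain in the alphabet size and in the stability constant. We close with two consequences and the limits of our results.

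**Sparse Component Analysis.** For fixed large $k$ and growing $m$, the conditioning in Theorem 1 stays bounded while a wrong dictionary achieves vanishing error on all bounded interval-supported codes. A small residual is therefore weak evidence of recovery unless something is also known about the learned dictionary.

**Communication Theory.** The example survives the random projections considered in [1]. With high probability, a suitably scaled Gaussian matrix $\Phi$ with $O(k\log(m/k))$ rows preserves norms within a factor of two on every span of $2k$ columns of $A$ [14]. Exact fits are preserved by $\Phi$, and the rounding errors in the proof of Theorem 1 lie in these spans. Apart from integrality, that theorem therefore holds for $\Phi A$ and $\Phi B$, with different constants.

**Limitations.** Our lower bounds concern specially constructed dictionaries and supports made of few arcs. They are asymptotic, and we have not optimized their constants. For $k>m^{1/5}$, a polylogarithmic gap remains in $\beta(m,k)$, and we have not determined the best stability constant for well-conditioned dictionaries.

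## Appendix A: Combinatorial Matrix Theory

The proof of Lemma 1 follows the pattern of the distance argument for expander codes [15]. A high-order difference has many nonzero entries on each run, and a scattered labelling has too few coincidences to cancel them all.

*Proof of Lemma 1.* Let $\mathbf x\ne\mathbf 0$ be $2k$-sparse. Put $\mathbf z=\nabla^r\mathbf x$ and $U=\operatorname{supp}(\mathbf x)+\{0,\ldots,r\}$. Then $|U|\le\Lambda<m$, and $\mathbf z$ is supported in $U$. Each run $I$ of $U$ has at least $r+1$ elements and satisfies $\mathbf z|_I=\nabla^r(\mathbf x|_I)$. We use three facts.

(i) *We have $|\mathbf x|_\infty\le\Lambda^r|\mathbf z|_\infty$.* Indeed, $\mathbf x|_I$ is recovered from $\mathbf z|_I$ by taking partial sums $r$ times. In particular, $\mathbf z\neq\mathbf 0$.

(ii) *On each run $I$, at least $r+1$ entries satisfy $|z_t|\ge\Lambda^{-r}\max_{t'\in I}|z_{t'}|$.* Identify $I$ with a set of consecutive integers, and list them as $t_0,t_1,\ldots$ in order of decreasing $|z_t|$. The polynomial $f(t)=\prod_{l=1}^{r-1}(t-t_l)$ has degree less than $r$, so $\sum_{t\in I}z_tf(t)=0$. Since $|f(t_0)|\ge1$ and $|f|\le\Lambda^{r-1}$ on $I$, we get $|z_{t_0}|\le\Lambda^r|z_{t_r}|$.

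(iii) *If $Z\subseteq U'$ and every nonblank element of $Z$ shares its label with another element of $U'$, then $\operatorname{def}(U')\ge|Z|/2$.* Each blank contributes one to the defect. A nonzero label occurring $j\ge1$ times in $Z$ contributes at least $\max(j,2)-1\ge j/2$.

Suppose that $A\mathbf x=\mathbf 0$. Let $Z=\operatorname{supp}(\mathbf z)$, and let $U'$ be the union of the $s$ runs of $U$ that meet $Z$. By (ii), $s(r+1)\le|Z|$. Since $H\mathbf z=\mathbf 0$, fact (iii) applies, and
$$|Z|/2\le\operatorname{def}(U')\le R/4+\theta s\le R/4+|Z|/4.$$
Hence $0<|Z|\le R$. This is impossible if $R=0$, and it contradicts $V\mathbf z=\mathbf 0$ otherwise. The spark condition follows.

Now let $R=0$, and normalize so that $|\mathbf z|_\infty=1$. Put
$$\lambda=\frac1{2\Lambda^{r+1}},\qquad g=\lfloor\log\Lambda\rfloor,\qquad Z_i=\{t:|z_t|\ge\lambda^i\}.$$
Suppose that $|H\mathbf z|_\infty\le\lambda^g/2$. For $0\le i\le g$, every nonblank $t\in Z_i$ then shares its label with another position where $\mathbf z$ has magnitude at least $\lambda^i/(2\Lambda)$. Let $U_i$ be the union of the $s_i$ runs of $U$ that contain an entry of at least this magnitude. By (ii), each of these runs has at least $r+1$ elements of $Z_{i+1}$. By (iii),
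$$|Z_i|/2\le\operatorname{def}(U_i)\le\theta s_i\le|Z_{i+1}|/4.$$
It follows that $|Z_{g+1}|\ge2^{g+1}>\Lambda$, which is impossible. Therefore $|A\mathbf x|_2>\lambda^g/2$. Fact (i) gives $|\mathbf x|_2\le\Lambda^{r+1}$, so $L_{2k}(A)\ge\lambda^{g+1}$. This implies the stated bound. □

*Proof of Lemma 2.* We use a standard fact about subspaces (see [2, Sec. III]). If every unit vector of $E$ is within $\gamma<1$ of $E'$, then $\dim E\le\dim E'$. If the dimensions are equal, then every unit vector of $E'$ is also within $\gamma$ of $E$.

Put $\rho=\max_j|A_j|_2$, $\kappa=\kappa(A)\ge1$, and $\gamma=\sqrt k\,\varepsilon/L_{2k}(A)$. Then
$$\gamma\le3\sqrt k\,\kappa\gamma=\delta/\rho<1.$$
Every unit vector of $\langle A_{S_i}\rangle$ is within $\gamma$ of $\langle B_{T_i}\rangle$. So $B_{T_i}$ has $k$ independent columns, and the same distance bound holds in the other direction.

Let $\mathbf u$ be a unit vector in $\langle B_{T_i\cap T_l}\rangle$. It is within $\gamma$ of both $A\mathbf x$ and $A\mathbf x'$, for some $\mathbf x$ supported in $S_i$ and $\mathbf x'$ supported in $S_l$. Thus $|\mathbf x-\mathbf x'|_2\le2\gamma/L_{2k}(A)$. Deleting the entries of $\mathbf x$ outside $S_l$ therefore moves $A\mathbf x$ by at most $2\sqrt k\,\kappa\gamma$, and so
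$$\operatorname{dist}(\mathbf u,\langle A_{S_i\cap S_l}\rangle)\le\delta/\rho<1.\tag{10}$$
In particular, $|T_i\cap T_l|\le|S_i\cap S_l|$ for all $i,l$.

Let $n_v$ be the number of sets $T_i$ containing $v$. By the Cauchy–Schwarz inequality,
$$\sum_{i,l}|T_i\cap T_l|=\sum_vn_v^2\ge mk^2=\sum_{i,l}|S_i\cap S_l|.$$
Hence equality holds for every pair. For each $j$, the set $T_{j-k+1}\cap T_j$ thus indexes a single column of $B$. By (10) and the fact above, some multiple of this column is within $\delta$ of $A_j$. The multiple is nonzero because $\delta<|A_j|_2$.

Suppose that two indices $j\ne j'$ received the same column, with multipliers $\alpha$ and $\alpha'$. Then
$$L_2(A)\sqrt{\alpha^2+\alpha'^2}\le|\alpha'A_j-\alpha A_{j'}|_2\le(|\alpha|+|\alpha'|)\,\delta,$$
contradicting $\delta<L_2(A)/\sqrt2$. The assignment is therefore a permutation, and the multipliers define $D$. □
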